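\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Communication cost of majority consensus\\ with Byzantine nodes and adversarial clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fanti, Holden, Peres and Ranade showed that $n$ anonymous finite automata, which may call a random partner when their Poisson clocks ring, can identify a clear majority bit with $O(n)$ calls and $O(\log\log\log n)$ bits of memory each. They left Byzantine faults open. We determine the cost when an adaptive adversary corrupts up to $f$ nodes and also decides whose clock rings next. Calls are instantaneous, only calls by honest nodes are charged, and at least $(1/2+\eps)n$ nodes hold the majority bit and stay honest. For all $1/n\le\eps\le1/4$ and $\ln n\le f\le n/2$, the optimal expected number of calls for terminating correctly with probability $1-1/n$ is of order
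\[
 n\ln n\int_0^1\frac{d\rho}{\eps^2+\rho\ln_+(\rho n/f)} .
\]
The lower bound holds for any finite memory. The matching protocol uses $O(\log(1/\eps)+\log\log n)$ bits per node, which is also optimal up to a constant factor. For the original Poisson clocks, with constant $\eps$ and a constant fraction of minority inputs, we show that the optimal cost of succeeding with high probability is $\Theta(n\ln n/\ln(n/f))$. In that setting $n^{1-c}$ faults can be tolerated with $O(n)$ calls and $O(\log\log\log n)$ bits, for any fixed $c>0$.
\end{abstract}

\section{Introduction}

A consensus protocol for battery-powered sensors or for a peer-to-peer ledger should open few connections and store little. Fanti, Holden, Peres and Ranade \cite{FHPR} showed that both resources can be very small: a constant number of calls per node on average, and $O(\log\log\log n)$ bits.

Their protocol saves calls through two kinds of trust. Most nodes stay silent while a few experts do the work, so they trust that the experts' clocks run at the same speed as their own. Afterwards a node copies the answer of the first finished node it meets, so it trusts that node. Neither kind of trust is guaranteed in the motivating applications. Byzantine faults are proposed as a direction for future work in \cite{FHPR}. Haeupler, Kaufmann, Ravi and Schaller \cite{HKRS} treat corruptions in synchronous rounds, and ask about the asynchronous setting.

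We determine the cost of consensus when both kinds of trust are given up. For a constant initial advantage we also determine the cost of giving up either one alone.

\medskip\noindent\textbf{Model}
The details are in Section \ref{sec:model}. Each of $n$ nodes runs the same deterministic automaton with $s$ states and starts with an input bit. When its clock rings, a node may call a uniformly chosen other node, and the two update their states at once. An adversary, who sees the whole past, may corrupt up to $f$ nodes. We assume that at least $(1/2+\eps)n$ nodes have input $\bb$ and are never corrupted. The goal is \emph{terminal consensus}: all honest nodes stop, with output $\bb$. The cost $N$ is the number of calls made by honest nodes.

With \emph{Poisson clocks}, all clocks ring at rate one. With \emph{adversarial clocks}, the adversary chooses which node rings next, but the partner remains random.

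A protocol has \emph{budget} $B$ if, for every input and adversary, with probability at least $0.9$ it reaches terminal consensus and $N\le B$. It is \emph{reliable} if, for every input and adversary, it reaches terminal consensus with probability at least $1-1/n$.

\subsection{Main results}

Throughout, $n$ is sufficiently large and $\ln_+=\max(\ln,0)$. We write
\[
 \beta=\frac fn,\qquad L=\ln\frac1\beta,\qquad
 I=I(\eps,\beta)=\int_0^1\frac{d\rho}{\eps^2+\rho\ln_+(\rho/\beta)} .
\]

\begin{theorem}[Upper bound, adversarial clocks]\label{thm:upper}
There is an absolute constant $C$ such that for $1/n\le\eps\le1/4$ and $\ln n\le f\le n/2$ there is a reliable protocol for adversarial clocks with
\[
 \E[N]\le C\,n\ln n\cdot I(\eps,\beta)\qquad\text{and}\qquad s\le(\eps^{-1}\ln n)^C .
\]
In this protocol a node never changes state when it is called. Every honest node terminates within $C\eps^{-2}\ln n$ rings of its own clock.
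\end{theorem}

\begin{theorem}[Lower bound, adversarial clocks]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1/n\le\eps\le1/4$ and $1\le f\le n/2$, and consider a protocol for adversarial clocks with budget $B$ and any finite number $s$ of states. If the protocol is reliable, or if $\eps\ge n^{-1/4}$, then
\[
 B\ge c\,n\ln n\cdot I(\eps,\beta)\qquad\text{and}\qquad s\ge c\,(\eps^{-1}+\ln n).
\]
\end{theorem}

By Markov's inequality, $20$ times the worst expected cost of a reliable protocol is a budget for it. So for $f\ge\ln n$ a single protocol is optimal, up to constant factors, both in calls and in bits of memory. The range includes $\eps=1/n$, and $f$ may be much larger than $\eps n$.

Two evaluations of the integral, checked in Section \ref{sec:model}, describe the main regimes:
\begin{align}
 n\ln n\cdot I&\asymp n\,\frac{\ln n}{L}\,\ln\frac{L}{\eps^2} &&\text{if }\beta\le\eps^3,\label{eq:few}\\
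 n\ln n\cdot I&\asymp \frac{f\ln n}{\eps^2}+n\ln n\,\ln(1+L) &&\text{if }\beta\ge\eps^2.\label{eq:many}
\end{align}
Thus the cost is nearly linear up to $f\approx\eps^2n$, and soon afterwards it becomes proportional to $f$. This transition has no counterpart under random scheduling. For example, let $\eps=n^{-1/3}$ and let $f$ be a small constant times $n^{2/3}$. A random scheduler allows all honest nodes to decide within $O(n\ln^3n)$ interactions \cite{BK}. With adversarial clocks the cost is $\Theta(n^{4/3}\ln n)$.

For $1\le f<\ln n$ one can use the protocol for $\lceil\ln n\rceil$ faults. By \eqref{eq:few} this is optimal when $\eps\ge n^{-1/4}$. We do not claim tightness when both $f<\ln n$ and $\eps<n^{-1/4}$.

The next theorem keeps the clocks and the range of inputs of \cite{FHPR}. Here w.h.p.\ means with probability $1-o(1)$.

\begin{theorem}[Upper and lower bound, Poisson clocks]\label{thm:poisson}
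Fix $\eps\in(0,1/4)$, and consider only inputs in which at least $\eps n$ nodes start with the minority bit. Let $1\le f\le n/2$ and $r=\ln n/\ln(n/f)$. There are $c,C>0$, depending only on $\eps$, such that the following hold for Poisson clocks.
\begin{itemize}
\item[(i)] A protocol with at most $C(r+\ln\ln n)^6$ states w.h.p.\ reaches terminal consensus with $N\le Cnr$.
\item[(ii)] Every protocol with budget $B$ satisfies $B\ge cnr$.
\end{itemize}
\end{theorem}

So with Poisson clocks linear cost is possible exactly when $f\le n^{1-\Omega(1)}$, and then $O(\log\log\log n)$ bits suffice. Adversarial clocks rule out linear cost even if all nodes are honest.

\begin{prop}[Lower bound, adversarial clocks without faults]\label{prop:nofault}
Let $\eps\le1/4$ and $f=0$. Every protocol for adversarial clocks with budget $B$ satisfies $B\ge cn\ln\ln n$, for an absolute constant $c>0$.
\end{prop}

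For fixed $\eps$ this is tight, by Theorem \ref{thm:upper} and \eqref{eq:few}. Table \ref{tab} collects the results for fixed $\eps$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
 & No faults & $1\le f\le n/2$ Byzantine nodes\\ \hline
Poisson clocks & $n$ \ \cite{FHPR} & $\dfrac{n\ln n}{\ln(n/f)}$\\ \hline
Adversarial clocks & $n\ln\ln n$ & $\dfrac{n\ln n\cdot\ln(1+\ln(n/f))}{\ln(n/f)}$\\ \hline
\end{tabular}
\caption{Order of the optimal budget for fixed $\eps$. In the first row, at least $\eps n$ nodes start with the minority bit.}
\label{tab}
\end{table}

\subsection{Related work}

The model in which silence is free and memory is bounded was introduced in \cite{FHPR}. Br\^anzei and Peres \cite{BP} showed that the lower bound of \cite{FHPR} for fewer than $\log\log n$ states is sharp. Neither paper allows faults.

In population protocols, interacting pairs are chosen uniformly at random. The three-state protocol of Angluin, Aspnes and Eisenstat \cite{AAE} uses $O(n\ln n)$ interactions and tolerates $o(\sqrt n)$ Byzantine nodes, but does not terminate. Busch and Kowalski \cite{BK} tolerate a small constant fraction of adaptively corrupted nodes with $O(n\ln^3n)$ interactions, provided the margin is at least a constant times $f+\sqrt{n\ln n}$.

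The closest results are those of \cite{HKRS}, which build on the quantile algorithm of Haeupler, Mohapatra and Su \cite{HMS}. There every node calls once in each synchronous round. For $\beta\le\eps/14$ and $\eps=\Omega(n^{-0.0019})$, an $\eps$-approximate median is computed in $O(\ln(1/\eps)+\ln\ln n+\ln n/L)$ rounds, and this number of rounds is optimal. The corresponding number of calls is always at least of order $n\ln\ln n$. Theorem \ref{thm:poisson} goes below this by allowing silence. Theorem \ref{thm:lower} shows that the synchronous bound does not survive adversarial timing.

Aspnes and Hurwood \cite{AH} combined random reads with adversarial timing for the collect problem in shared memory, with large registers and no Byzantine faults. Byzantine agreement without a promise on the inputs is a different problem, whose message complexity goes back to Dolev and Reischuk \cite{DR}. We do not treat that problem, nor delays within a call.

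\medskip\noindent\textbf{Outline}
Section \ref{sec:model} defines the model. Section \ref{sec:outlines} sketches the proofs, and Section \ref{sec:comparison} relates them to earlier methods. Theorem \ref{thm:poisson}(i) is proved in Section \ref{sec:poisson}, all lower bounds in Section \ref{sec:lower}, and Theorem \ref{thm:upper} in Section \ref{sec:upper}.

\section{The model}\label{sec:model}

Bits take values in $\{+,-\}$, identified with $\pm1$. A protocol may depend on $n,\eps$ and $f$. As in \cite{FHPR}, it consists of a set $\cS$ of $s$ states, an initial state for each input, a belief bit for each state, a set $\cS'\subset\cS$ of calling states, and maps
\[
 \Lambda=(\Lambda_1,\Lambda_2):\cS'\times\cS\to\cS^2,\qquad \Lambda':\cS\setminus\cS'\to\cS .
\]
Suppose that a node in state $\sigma$ rings. If $\sigma\notin\cS'$, it moves to $\Lambda'(\sigma)$. Otherwise it calls a uniformly chosen other node, in state $\sigma'$ say, and the pair moves to $\Lambda(\sigma,\sigma')$. A state is \emph{terminal} if it is not in $\cS'$ and is changed neither by rings nor by incoming calls.

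\medskip\noindent\textbf{Faults}
The adversary knows the past and may use randomness of its own. Between rings it may corrupt nodes, at most $f$ in total. It must always leave at least $(1/2+\eps)n$ honest nodes with input $\bb$. A corrupted node may present any state to its partner, chosen after seeing who the partner is. Its calls also go to uniformly chosen nodes, and it may abandon a call that it has initiated. Terminal consensus is reached if every node that is never corrupted enters a terminal state with belief $\bb$. The cost $N$ counts all calls initiated by nodes that are honest at the time.

\medskip\noindent\textbf{Clocks}
Poisson clocks are independent and have rate one, also at corrupted nodes. With adversarial clocks the adversary picks each node that rings, before the partner is drawn. The only constraint is that almost surely every honest node rings infinitely often. In particular, corrupted nodes may ring much more often than honest ones.

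\medskip\noindent\textbf{Two basic estimates}
Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

In our protocols every node keeps its input in memory. Let $\xi$ be the input that an honest caller reads from its partner. Since $\eps\ge1/n$, conditionally on the past,
\begin{equation}\label{eq:input}
 \P[\xi=\bb]\ge\frac{(1/2+\eps)n-1}{n-1}\ge\frac{1+\eps}2,\qquad
 \E[e^{-\eps\bb\xi}]\le\cosh\eps-\eps\sinh\eps\le e^{-\eps^2/2}.
\end{equation}
Hence the majority of $w$ such samples is wrong or tied with probability at most $e^{-w\eps^2/2}$.

\medskip\noindent\textbf{The integral}
Since $\ln_+(\rho/\beta)\le L$, we have $I\ge L^{-1}\ln(1+L/\eps^2)$. Conversely, $\ln(\rho/\beta)\ge L/6$ for $\rho\ge\beta^{5/6}$. If $\beta\le\eps^3$, the smaller values of $\rho$ contribute at most $\beta^{1/6}\le6/L$. This gives \eqref{eq:few}. If $\beta\ge\eps^2$, the range $\rho\le e\beta$ contributes $\Theta(\beta/\eps^2)$ and the rest contributes $\Theta(\ln_+L)$. This gives \eqref{eq:many}.

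\section{Proof outlines}\label{sec:outlines}

\subsection{Upper bound for Poisson clocks}
When there are few faults, we run the protocol of \cite{FHPR} and treat its output as a proposal. A node that has finished that protocol can no longer be misled, and most nodes finish quickly. So each fault spoils few proposals. Every node then confirms the answer by sampling $O(r)$ proposals.

\subsection{Lower bound for adversarial clocks}
One fast corrupted node can erase whatever an honest node learns from being called. The adversary can therefore run the nodes one after another, and each must finish using its own calls.

Consider the node in position $\rho n$. A call gives it about $\eps^2$ units of information through the partner's input. With probability $\rho$ it meets a finished node. If the majority were the opposite one, corrupted nodes could stage such a meeting with probability $\beta$. These meetings therefore add about $\rho\ln(\rho/\beta)$ units per call. The node needs about $\ln n$ units, which explains the integral. The first $f$ nodes require a separate argument, in which corrupted nodes act out a mirror image of the execution.

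\subsection{Upper bound for adversarial clocks}
The difficulty is selection. The adversary can stop the nodes that lean towards $\bb$ and run those that lean the other way. The most advanced nodes may then all be wrong, so one cannot simply take majorities of expert opinions.

We let each node display its evidence after every call. A node that is stopped with correct evidence then keeps helping the others. Nodes add the displays of their partners to their own evidence, so the total grows exponentially in the number of calls, whoever makes them. The displays are capped, to limit the effect of lies. They are also halved, which makes $e^{-\text{display}}$ essentially a strictly concave function of a supermartingale. The concavity yields a surplus proportional to the number of nodes that have reached the cap.

Each node then performs a sequence of tests with doubly exponentially decreasing error. The surplus pays for the selection among the verdicts of these tests. The weight given to another node's verdict decreases as a test goes on. This attains the rate $\rho\ln(\rho/\beta)$ although the node does not know $\rho$.

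\section{Comparison of algorithms and proof techniques}\label{sec:comparison}

\paragraph{Upper bounds}
Capping evidence to withstand contaminated samples is the idea of Huber's robust probability ratio test \cite{Hub}. Nonnegative supermartingales, and products of factors $1-\lambda+\lambda Z$, are standard tools for tests that remain valid under optional stopping; see \cite{RGVS}. In our setting the samples of each test are the current states of the other tests, so the validity of all of them must be proved together. A final vote over $O(r)$ samples is used in \cite{HKRS} for synchronous rounds. Section \ref{sec:poisson} combines such a vote with the protocol of \cite{FHPR}. It is the only section that relies on results of \cite{FHPR}.

\paragraph{Lower bounds}
Letting faulty nodes simulate another execution is a classical method \cite{DR}. The observation that some node may meet only faulty partners gives a bound on rounds in \cite{HKRS}. Theorem \ref{thm:poisson}(ii) turns it into a bound on calls for nodes that may stay silent. Our memory bound follows the finite-memory testing argument of Hellman and Cover \cite{HC}. Proposition \ref{prop:nofault} adapts the argument with passive states and coupon collecting from \cite{FHPR}.

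\section{Upper bound for Poisson clocks}\label{sec:poisson}

In this section constants may depend on $\eps$.

\subsection{The protocol}

Let $\Pi$ be the asynchronous protocol of \cite[Theorem 1]{FHPR}. We use the following facts about it. They hold for a constant $q\in(0,1/2)$ and a time $T_0=\Theta((\ln\ln n)^2)$.
\begin{itemize}
\item[(F1)] $\Pi$ has $O((\ln\ln n)^3)$ states, which record the input. Without faults, w.h.p.\ it reaches terminal consensus with $O(n)$ calls \cite[Theorem 1]{FHPR}.
\item[(F2)] Without faults, w.h.p.\ at least $qn$ nodes are terminal at time $T_0$. See \cite[Section 8.2]{FHPR}, the bound on $T^2_{\mathrm{informed}}$ and the proof of the last lemma.
\item[(F3)] The rules in \cite[Section 8.1]{FHPR} have the following form. Whatever states it is shown, a node passes through a subsequence of the roles aspirant, regular, expert candidate, expert, regular, informed, terminal. An aspirant samples inputs, at most until it has seen two prescribed patterns of bounded length, and then waits $O(T_0)$ rings. The roles of candidate and expert last $O(T_0)$ rings. A regular or informed node calls at least once every $O(T_0)$ rings, and becomes terminal when it calls a terminal node.
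\end{itemize}

Let $\beta_0>0$ be a small constant. If $\beta>\beta_0$, each node outputs the majority of $\lceil4\eps^{-2}\ln n\rceil$ sampled inputs. This suffices by \eqref{eq:input}, since then $r\asymp\ln n$. Assume now that $\beta\le\beta_0$. Put $T=\lceil(\ln\ln n)^4\rceil$ and $w=\lceil30r/q\rceil$.

\paragraph{Proposal phase}
If $L\ge(\ln\ln n)^3$, a node runs $\Pi$ until it reaches a terminal state of $\Pi$. It proposes the belief bit of that state, and presents that state to callers from then on. If $L<(\ln\ln n)^3$, a node proposes the majority of $\lceil2L/\eps^2\rceil$ sampled inputs.

\paragraph{Confirmation phase}
After proposing, a node is silent for $2T$ rings. It then makes batches of $w$ calls, which do not affect the nodes called. If at least $qw/4$ answers in a batch propose $b$, it terminates with belief $b$. Ties are broken arbitrarily.

\subsection{Analysis}

\begin{lemma}\label{lem:proposal}
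W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] Every honest node proposes a bit, and the proposal phase costs $O(nr)$ calls.
\item[(b)] At most $2\sqrt\beta\,n$ nodes are ever corrupted or propose $-\bb$.
\item[(c)] From time $T$ on, at least $qn/2$ honest nodes propose $\bb$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $L<(\ln\ln n)^3$. Then $L\le r$, which gives (a). By \eqref{eq:input}, the indicators of correct samples dominate independent Bernoulli variables of mean $(1+\eps)/2$. So the number of wrong proposals is dominated by a $\operatorname{Bin}(n,\beta)$ variable, which gives (b). W.h.p.\ all but $o(n)$ clocks have rung $\lceil2L/\eps^2\rceil$ times by time $T$, which gives (c).

Suppose now that $L\ge(\ln\ln n)^3$. Then $f=o(n)$, so each input bit is always held by at least $\eps n/2$ honest nodes. Call a configuration \emph{ripe} if at least $qn/2$ honest nodes are terminal for $\Pi$. By (F3), from any time on, an honest node has in expectation $O(T_0)$ rings at which it is still running $\Pi$ and the configuration is ripe.

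Attach a uniform partner to every ring, whether or not it is used. Couple the execution with a fault-free execution of $\Pi$ that has the same inputs, rings and partners. Let $u(t)$ be the fraction of non-terminal nodes at time $t$ in the fault-free execution. By (F2), the previous paragraph and Markov's inequality, w.h.p.\ $\int_0^\infty u\le T_0^{5/4}$.

Declare a node \emph{tainted} when it is corrupted. Moreover, suppose that a ring pairs a tainted node with an untainted one, in either direction. If the latter is non-terminal in the fault-free execution, declare it tainted too. By induction, untainted nodes have the same $\Pi$-state in both executions.

Let $H(t)$ be $f$ plus the number of nodes tainted in the second way up to time $t$. It increases by one at rate at most $3u(t)H(t)$. Thus $H(t)\exp(-3\int_0^tu)$ is a supermartingale. By Ville's inequality, w.h.p.\ the number of nodes ever tainted is at most
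\[
 f\exp(4T_0^{5/4})\le\sqrt\beta\,n,
\]
where we used $T_0^{5/4}=o(L)$. With (F1) and (F2) this gives (b) and (c), and shows that the configuration is ripe from time $T_0$ on. Untainted nodes make $O(n)$ calls by (F1). The first $\sqrt\beta\,n$ tainted nodes make in expectation $O(T_0\sqrt\beta\,n)=o(n)$ further calls of $\Pi$ before time $T_0$ or in ripe configurations. By the bound on rings above, those that stay honest finish $\Pi$. This gives (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}(i)]
The number of states is $O((\ln\ln n)^6+T+w^3)$. Stop the process if (b) or (c) is violated.

The expected number of batches begun before time $T$ is at most $n\,\E[(\operatorname{Pois}(T)-2T)_+]=o(n)$. After time $T$, each answer proposes $\bb$ with conditional probability at least $q/2$. By a Chernoff bound, a batch then ends in termination with probability at least $1-e^{-qw/16}\ge1/2$. Coupling the answers with independent Bernoulli variables, the numbers of such batches at different nodes are dominated by independent geometric variables of mean $2$. So there are $O(n)$ batches, in expectation and w.h.p., and they cost $O(nr)$.

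By (b), a batch contains $qw/4$ proposals of $-\bb$ with probability at most
\[
 2^w(3\sqrt\beta)^{qw/4}\le\beta^{qw/10}\le n^{-3},
\]
provided $\beta_0$ is small enough. A union bound over the batches completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In Sections \ref{sec:lower-adv} and \ref{sec:lower-poi} we assume $f\le n/100$. Replacing a larger $f$ by $\lfloor n/100\rfloor$ changes $I$ and $r$ by bounded factors; for $I$, note that $\beta/\eps^2\le I\le1/\eps^2$.

\subsection{Adversarial clocks}\label{sec:lower-adv}

Let $n_1=\lceil(1/2+\eps)n\rceil$ and $n_2=n-n_1$. Then $n_2\ge n/4-1$ and $n_1-n_2\le4\eps n$. In \emph{world $b$}, $n_1$ nodes have input $b$ and $n_2$ nodes have input $-b$. The adversary corrupts $f$ of the latter at the start.

\begin{lemma}\label{lem:reset}
There is a map $\pi:\cS\to\cS$, which fixes terminal states, such that one corrupted node can enforce the following dynamics. Every initial state $\sigma$ is replaced by $\pi(\sigma)$. An honest node that rings has $\pi$ applied to its new state. An honest node that is called by an honest node keeps its state.
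\end{lemma}

\begin{proof}
Consider the directed graph on $\cS$ with edges $\sigma\to\Lambda_2(\sigma',\sigma)$ for $\sigma'\in\cS'$. Choose a representative of each strongly connected component that has no outgoing edge. Let $\pi(\sigma)$ be a representative reachable from $\sigma$. A terminal state forms such a component by itself.

The corrupted node can move any chosen honest node along any path of this graph, without affecting the others. It rings repeatedly and abandons all calls to other nodes, and almost surely it needs finitely many rings. In this way it applies $\pi$ to all honest nodes at the start, and after each honest ring to the nodes involved. If a node in a representative state is called, it stays in the same component. So $\pi$ returns it to its previous state.
\end{proof}

All adversaries in this subsection enforce these dynamics. After the steps that we describe, they ring the honest nodes cyclically. Let $\sigma_+$ and $\sigma_-$ be the images under $\pi$ of the two initial states. An honest node is \emph{fresh} if the adversary has not yet used it.

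To \emph{run a node with allowance $w$} means to ring only this honest node, until it is about to make call number $w+1$ or has been silent for $s$ consecutive rings. In the second case it will never call again, and if it is not terminal it never will be. We say that the node \emph{accepts within $w$ calls} if it reaches a terminal state with belief $+$ using at most $w$ calls. For a fresh node with input $+$, this event is determined by the first $w$ states that it is shown.

A \emph{setup} consists of a random variable $\omega$, laws $\mu_\omega$ and $\nu_\omega$ on $\cS$, and a strategy for the adversary in each world, with these properties.
\begin{itemize}
\item Both strategies produce $\omega$, with the same law. Afterwards each corrupted node answers calls independently, from a fixed distribution depending on $\omega$.
\item Given $\omega$, a fresh node with input $+$ that is run next sees independent states. Their law is $\mu_\omega$ in world $+$ and $\nu_\omega$ in world $-$.
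\item In world $-$, at least $n/10$ fresh nodes with input $+$ remain.
\end{itemize}

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem \ref{thm:lower}, consider a setup and an integer $w\le\eps^{-2}\ln n$. Let $p_b(\omega)$ be the conditional probability in world $b$ that a fresh node with input $+$, if run next, accepts within $w$ calls.
\begin{itemize}
\item[(a)] $\P[p_-(\omega)>n^{-1/20}]\le0.11$.
\item[(b)] If $w\KL(\mu_\omega\|\nu_\omega)\le(\ln n)/1000$ for all $\omega$, then $\E[p_+(\omega)]\le0.15$.
\end{itemize}
\end{lemma}

\begin{proof}
In world $-$, acceptance prevents terminal consensus. So for a reliable protocol $\E[p_-]\le1/n$, and (a) follows.

Otherwise $\eps\ge n^{-1/4}$, so $w\le\sqrt n\ln n$. In world $-$, run $n'=\lceil n^{1/10}\rceil$ fresh nodes with input $+$ in turn, each with allowance $w$. The probability that one of them calls an earlier one is at most $(n')^2w/(n-1)=o(1)$. Outside this event, the runs agree with $n'$ trials that are independent given $\omega$. If $p_-(\omega)>n^{-1/20}$, one of these trials accepts with probability $1-o(1)$. Since the protocol fails with probability at most $0.1$, we obtain (a).

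The data processing inequality gives $p_+\ln(1/p_-)-\ln2\le w\KL(\mu_\omega\|\nu_\omega)$. Hence $p_+\le0.02+o(1)$ whenever $p_-\le n^{-1/20}$. This and (a) give (b).
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that in world $+$ the adversary runs a finite sequence of fresh nodes with input $+$. Suppose that node $k$ is run in a setup with $\KL(\mu_\omega\|\nu_\omega)\le\kappa_k$, where $\kappa_k\ge\eps^2$ is deterministic. Let its allowance be $w_k+1$, where $w_k=\lfloor\ln n/(1000\kappa_k)\rfloor$. Then
\[
 B\ge\frac{\ln n}{2000}\sum_k\frac1{\kappa_k}.
\]
\end{lemma}

\begin{proof}
Give node $k$ weight $w_k+1$. By Lemma \ref{lem:test}(b) and Markov's inequality, with probability at least $0.7$ the nodes that accept within $w_k$ calls carry at most half of the total weight. If terminal consensus is reached, every other node of the sequence uses its whole allowance. So with positive probability $B\ge N\ge\frac12\sum_k(w_k+1)$.
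\end{proof}

We apply this to two sequences of setups. In both, $\mu_\omega$ and $\nu_\omega$ are mixtures of the same three laws, with weights $(a_j)$ and $(a'_j)$. By data processing,
\begin{equation}\label{eq:KL}
 \KL(\mu_\omega\|\nu_\omega)\le\sum_{j=1}^3\Big(a_j\ln\frac{a_j}{a_j'}-a_j+a_j'\Big).
\end{equation}
The $j$th term is at most $(a_j-a'_j)^2/a'_j$. If $a_j\ge a_j'$, it is also at most $a_j\ln(a_j/a_j')$.

\begin{lemma}[Staged predecessors]\label{lem:rank}
$\displaystyle B\ge c\,n\ln n\int_{2\beta}^{1/10}\frac{d\rho}{\eps^2+\rho\ln(\rho/\beta)}$.
\end{lemma}

\begin{proof}
In world $+$, the corrupted nodes answer with $\sigma_-$. The adversary declares $2f$ nodes with input $+$ to be used, without ringing them. It then runs further nodes with input $+$ in turn, with the allowances of Lemma \ref{lem:sum}. Consider the moment when $k$ nodes have been used, where $2f\le k\le n/10$. Let $\omega$ be the list of their states. The next node sees $\sigma_+$, $\sigma_-$, or a uniform entry of $\omega$, with weights
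\[
 (n_1-k-1,\ n_2,\ k)/(n-1).
\]
In world $-$, the adversary rings no honest node. It samples $\omega$ by simulating world $+$, and the corrupted nodes answer each call with a uniform entry of $\omega$. For a fresh node with input $+$ the weights are
\[
 (n_2-f-1,\ n_1,\ f)/(n-1).
\]
Put $\rho=k/n\ge2\beta$. The first two weights in world $-$ are at least $1/5$, and they differ from those in world $+$ by $O(\eps+\rho)$. Since $\rho^2=O(\rho\ln(\rho/\beta))$, the bound \eqref{eq:KL} allows us to take $\kappa_k=C(\eps^2+\rho\ln(\rho/\beta))$. Apply Lemma \ref{lem:sum}, and compare the sum with the integral of the decreasing integrand.
\end{proof}

\begin{lemma}[Mirror execution]\label{lem:mirror}
$B\ge c\,f\eps^{-2}\ln n$.
\end{lemma}

\begin{proof}
We build two lists of states, $\omega^+$ and $\omega^-$. After $k$ stages, where $0\le k<f$, both have length $k$, and world $b$ looks as follows. There are $k$ used honest nodes, with input $b$, and their states are the entries of $\omega^b$. The entries of $\omega^{-b}$ are presented by $k$ corrupted nodes. The other corrupted nodes present $\sigma_{-b}$.

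In the next stage, for each $b$, we append to $\omega^b$ the final state of a fresh node with input $b$ run in world $b$. The two new entries are independent given the current lists. Both runs have the allowance of Lemma \ref{lem:sum} for $\kappa_k=C\eps^2$. In world $b$ the adversary really performs the run for $\omega^b$, and it simulates the run for $\omega^{-b}$. By induction, $\omega=(\omega^+,\omega^-)$ has the same law in both worlds.

After $k$ stages, a fresh node with input $+$ sees $\sigma_+$, $\sigma_-$, or a uniform entry of $\omega$. The weights in worlds $+$ and $-$ are, respectively,
\[
 (n_1-k-1,\ n_2-k,\ 2k)/(n-1)\qquad\text{and}\qquad(n_2-k-1,\ n_1-k,\ 2k)/(n-1).
\]
By \eqref{eq:KL} the divergence is indeed at most $C\eps^2$. Apply Lemma \ref{lem:sum} to $k=0,\dots,f-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The integrand of $I$ is non-increasing and at most $\eps^{-2}$. So $I/10$ is at most $2\beta/\eps^2$ plus the integral in Lemma \ref{lem:rank}. The bound on $B$ follows from Lemmas \ref{lem:rank} and \ref{lem:mirror}.

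For the bound on $s$, use the setup of Lemma \ref{lem:mirror} with $k=0$. A fresh node with input $+$, run alone, is a Markov chain on at most $s$ states. At each call it sees $\sigma_+$ or $\sigma_-$. In both worlds both probabilities are at least $1/5$, and between the worlds they change by a factor $e^{O(\eps)}$. In world $+$ the chain accepts with probability at least $0.9$, as we see by giving it an allowance larger than $B$. In world $-$ it accepts with probability at most $0.1$.

A shortest path to acceptance has at most $s$ steps. In world $-$ it is followed with probability at least $5^{-s}$. If $s\le\ln n$, Lemma \ref{lem:test}(a) with $w=s$ gives $5^{-s}\le n^{-1/20}$. In any case $s\ge c\ln n$.

Finally, let $W$ consist of the terminal states with belief $+$ and of the states from which these cannot be reached. The set $W$ is the same in both worlds. Give each spanning forest rooted at $W$ the product of the transition probabilities of its edges as weight. The forest formula \cite[Chapter 6, \S3]{FW} says that the chain first hits $W$ at a given state with probability equal to the weighted proportion of forests in which that state is the root of the starting state. Each forest has at most $s$ edges. So the acceptance probability changes by a factor $e^{O(\eps s)}$ between the worlds. This factor is at least $9$, and hence $s\ge c/\eps$.
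\end{proof}

If nodes never change state when called, then $\pi$ is the identity. For such protocols, Theorem \ref{thm:lower} therefore holds even if corrupted nodes never initiate a call.

\subsection{Poisson clocks}\label{sec:lower-poi}

\begin{proof}[Proof of Theorem \ref{thm:poisson}(ii)]
We may assume that $B$ is an integer. We use inputs with $\lceil n/4\rceil$ minority nodes. Take a successful fault-free execution with majority $+$ and $N\le B$. Some node takes part in $k\le2B/n$ calls. Record its input $b_0$ and its \emph{script}. This is the sequence of its rings and incoming calls until it terminates, together with the states of its partners.

Now let the majority be $-$, and corrupt $f$ minority nodes at the start. At least $n/5$ honest nodes have input $b_0$, and the adversary tries to lead each of them through the script. Whenever a call between such a node and a corrupted node fits the next item of the script, the corrupted node presents the recorded state. Corrupted nodes abandon all their other calls.

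Call a node \emph{lucky} if it would complete the script provided no honest node called it. An outgoing call reaches a corrupted node with probability at least $\beta$. A corrupted node calls before the node's next ring with probability at least $\beta/2$. So each of these nodes is lucky with probability at least $(\beta/2)^k$. Luck depends only on the node's clock, on which of its rings have corrupted partners, and on the calls it receives from corrupted nodes. By Poisson splitting, it is independent across nodes.

Generate the targets of calls between honest nodes from an independent list of uniform honest nodes, skipping any entry equal to the caller. By Markov's inequality, w.h.p.\ the first $B$ calls use at most $2B+n$ entries. Let $Z$ be the number of lucky nodes absent from the first $2B+n$ entries. Then
\[
 \E[Z]\ge\frac n5\,(\beta/2)^k\,e^{-4B/n-2}.
\]
The indicators that make up $Z$ are negatively correlated, so $\P[Z=0]\le1/\E[Z]$. Outside an event of probability $o(1)$, if $Z\ge1$ then either $N>B$ or some honest node terminates with belief $+$. Hence $\E[Z]\le2$. This gives $(2B/n)(L+3)\ge\ln n-O(1)$.
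\end{proof}

\subsection{Adversarial clocks without faults}

\begin{proof}[Proof of Proposition \ref{prop:nofault}]
Here world $b$ has independent inputs, each equal to $b$ with probability $0.9$. These inputs are admissible w.h.p. In each \emph{step}, the adversary picks a uniform node and rings it until it calls, but at most $s$ times. So each step comes with an independent uniform ordered pair of nodes.

A node is \emph{passive} if it would never call unless it is called first. A step contains a call exactly when the chosen node is not passive. A passive node is \emph{done} if its own rings lead it to a terminal state with belief $+$. Otherwise it is \emph{stuck}.

Let $t=\lfloor\frac1{10}\ln\ln n\rfloor$, and suppose that $B\le tn/100$. In world $+$, the expected number of calls in the first $tn$ steps is at most $0.12\,tn$. So there is $T<tn$ such that the expected fraction of passive nodes after $T$ steps is at least $0.88$.

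The \emph{cone} of a node is grown through the steps, forwards or backwards, by adding each pair that meets it. A cone of size $d$ grows in a given step with probability at most $2d/n$. So over at most $T$ steps, its size has mean at most $e^{2t}$ and second moment at most $e^{6t}$. Resampling one input or one pair affects at most four forward cones. By the Efron--Stein inequality, the numbers of done and of stuck nodes after $T$ steps have variance $O(tne^{6t})=n^{1+o(1)}$, in both worlds.

Suppose that the expected fraction of stuck nodes in world $+$ is at least $0.4$. Then w.h.p.\ at least $n/3$ nodes are stuck. Each must be called before terminal consensus. By coupon collecting, this takes $\Omega(n\ln n)$ calls w.h.p., a contradiction.

So a given node is done with probability at least $0.4$ in world $+$. Its state is determined by the pairs and by the inputs in its backward cone. That cone has size at most $5e^{2t}$, except with probability $0.2$. Hence in world $-$ the node is done with probability at least $0.2\cdot9^{-5e^{2t}}=n^{-o(1)}$. By Chebyshev's inequality, w.h.p.\ some node is done after $T$ steps in world $-$. The adversary rings it until it terminates with belief $+$, which is again a contradiction.
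\end{proof}

\section{Upper bound for adversarial clocks}\label{sec:upper}

\subsection{The protocol}

We may assume that $1/\eps$ is an integer, since replacing $\eps$ by $1/\lceil1/\eps\rceil$ changes $I$ by a factor of at most $4$. Every non-terminal node calls at each ring, and the node called does not change state. A terminal node keeps all its registers, so that others can read them. All ties are broken by a fixed rule.

\paragraph{Timeout}
A node that has made $W=\lceil40\ln n\rceil/\eps^2$ calls in total without terminating stops. Its belief is the majority of all the inputs it has read.

\medskip
Let $A=e^{4000}$; we make no attempt to optimize constants. If $\beta>1/(2A)$, the timeout alone proves Theorem \ref{thm:upper}, by \eqref{eq:input} and $I\ge\beta/\eps^2$. So assume $\beta\le1/(2A)$, and define
\[
 m=\lceil A\beta/\eps^2\rceil,\qquad \gamma=m\eps^2,\qquad h=\Big\lfloor\frac14\ln\frac\gamma\beta\Big\rfloor .
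\]
We will repeatedly use
\begin{equation}\label{eq:par}
 \eps^2\le\gamma\le1,\qquad 1000\le h\le L/4,\qquad \beta e^{4h}\le\gamma .
\end{equation}
Let $h_k=2^kh$, and let $K$ be the least integer with $h_K\ge L$. Put $u_k=2h_k$ for $1\le k\le K$, and $u_{K+1}=\lceil20\ln n\rceil$. Then $u_k\ge h_{k-1}$ for all $k$, and $\sum_ku_k=O(\ln n)$.

\paragraph{Accumulation phase}
Node $i$ holds a number $x_i$, initially $0$. Its \emph{display} is
\[
 y_i=\max\{-h,\min\{h,x_i/2\}\}.
\]
In any call, we write $\xi$ for the input and $Y\in[-h,h]$ for the display presented by the partner. The node repeats a cycle of $m$ \emph{input calls} followed by one \emph{pooling call}.
\begin{itemize}
\item In an input call it adds $\eps\xi$ to $x_i$.
\item In a pooling call it adds $[Y]$ to $x_i$. Here $[Y]$ is $Y$ rounded towards zero to a multiple of $\eps^2/100$.
\end{itemize}
As soon as $|x_i|\ge2h$, the node is \emph{settled} and $x_i$ never changes again. Thus $|x_i|\le3h$ always, and a node is settled exactly when $|y_i|=h$.

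\paragraph{Testing phase}
A settled node performs tests $k=1,\dots,K+1$ in turn. Test $k$ produces a \emph{verdict} $v_i^k\in\{+,-\}$, which the node keeps. Before that, $v_i^k=0$.

In the $a$th call of test $k$, let $\zeta$ be the partner's value of $v^{k-1}$, with $\zeta=0$ if $k=1$. For both $b\in\{+,-\}$, the node adds
\[
 \tfrac12\big(bY+g_k(a)\1_{\zeta=b}\big),\qquad\text{where}\quad
 g_k(a)=\max\Big\{h,\min\Big\{h_{k-1},\Big\lfloor\frac12\ln\frac{u_k}{\beta a}\Big\rfloor\Big\}\Big\},
\]
to a score $S^b$. Both scores are $0$ at the start of each test.
\begin{itemize}
\item If after $w$ calls of the test $S^b\ge2u_k+\gamma w$, the test ends with verdict $b$.
\item Otherwise the test ends after $2u_k/\eps^2$ calls. The verdict is then the majority of the inputs read during the test.
\end{itemize}
After test $K+1$ the node terminates with belief $v_i^{K+1}$.

\subsection{Analysis}

\begin{lemma}\label{lem:memory}
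The protocol needs at most $(\eps^{-1}\ln n)^C$ states.
\end{lemma}

\begin{proof}
There are $K+1=O(\ln\ln n)$ verdicts. In addition there is a bounded number of counters and sums. Each is a multiple of $\eps^2/400$ and has absolute value $O(W\ln n)$.
\end{proof}

We take $\bb=+$; the other case is identical, since nothing below depends on how ties are broken. Time is measured by the number of honest calls, which is at most $nW$. For the analysis, we freeze the registers of a node when it is corrupted. Sums and counts range over all $n$ nodes. Expectations over a single call are conditional on the past and on the identity of the caller.

The partner can be coupled with a uniform choice among all $n$ nodes so that the two agree, and are honest, except with probability $1/n+\beta\le2\beta$. So if $\varphi$ is a function of the registers with values in an interval of length $D$, then
\begin{equation}\label{eq:sample}
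 \Big|\E[\varphi(\text{answer})]-\frac1n\sum_j\varphi(\text{registers of }j)\Big|\le2\beta D .
\end{equation}

We now define the processes that measure wrong evidence. Let $d_i$ be the number of input calls that node $i$ has made since its last pooling call, or since the start. Put
\[
 Z_i=\exp(-x_i+d_i\eps^2/2).
\]
If node $i$ has made $w$ calls in test $k$, and read inputs $\xi_1,\dots,\xi_w$ in them, put
\[
 G_i^k=\frac12\exp\big(S^--P_k(w)\big)+\frac12\exp\Big(-\eps\sum_{a\le w}\xi_a+\frac{w\eps^2}2\Big),\qquad
 P_k(w)=\sum_{a\le w}\Big(\frac\gamma{200}+9\beta e^{g_k(a)}\Big).
\]
Thus $G_i^k=1$ before the test, and $G_i^k$ is constant after it. With $\lambda=e^{-h}/4$ and $q_k=2e^{-u_k}$, define
\[
 M_0=\prod_i(1-\lambda+\lambda Z_i),\qquad M_k=\prod_i\frac{1+q_kG_i^k}{1+q_k}\quad(1\le k\le K).
\]
These products start at $1$. Let $\tau$ be the first time that one of them is at least $n^{10}$. A call is \emph{early} if it is made from a configuration at a time before $\tau$. Let $R$ denote the current number of settled nodes.

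We have $\beta e^{g_k(a)}\le\beta e^h+\sqrt{\beta u_k/a}$ and $18\sqrt{\beta u_kw}\le u_k+81\beta w$. So \eqref{eq:par} gives $P_k(w)\le u_k+\gamma w$. Considering the two ways in which a test can end, we obtain
\begin{equation}\label{eq:wrong}
 v_i^k=-\quad\Longrightarrow\quad G_i^k\ge e^{u_k}/2\qquad(1\le k\le K+1).
\end{equation}

The next lemma is deterministic. The term $-R/(4n)$ is the surplus mentioned in Section \ref{sec:outlines}.

\begin{lemma}\label{lem:inv}
At all times before $\tau$ the following hold.
\begin{itemize}
\item[(a)] $\frac1n\sum_ie^{-y_i}\le1+\frac\gamma{200}-\frac R{4n}$. Hence $\E[e^{-Y}]\le1+\frac\gamma{100}-\frac R{4n}$ for the next call.
\item[(b)] $\sum_i\ln Z_i\le n\gamma/2$.
\item[(c)] For $1\le k\le K$, at most $e^{-h_k}R/8+15f$ nodes have $v_i^k=-$.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that for every $i$,
\[
 1-\lambda+\lambda Z_i\ge\exp\Big(2\lambda\big(e^{-y_i}-1+\tfrac14\1_{i\text{ settled}}\big)\Big).
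\]
Suppose that $i$ is not settled. Put $z=e^{-y_i}$ and $t=2\lambda(z-1)$. Then $Z_i\ge z^2$ and $|t|\le1/2$, so
\[
 1-\lambda+\lambda Z_i\ge1+t+\lambda(z-1)^2\ge1+t+t^2\ge e^t .
\]
If $y_i=h$, the right side of the claim is at most $e^{-4\lambda/3}\le1-\lambda$. If $y_i=-h$, then $Z_i\ge e^{2h}$, so the left side is at least $e^h/4$, while the right side is at most $e^{1/2}$. This proves the claim.

Multiply over $i$, and use $M_0<n^{10}$, $\ln n\le f$ and \eqref{eq:par}. We get
\[
 \sum_i(e^{-y_i}-1)+\frac R4\le20e^hf\le\frac{n\gamma}{200}.
\]
Together with \eqref{eq:sample} this gives (a).

By concavity, $\lambda\ln Z_i\le\ln(1-\lambda+\lambda Z_i)$. So $\sum_i\ln Z_i\le40e^hf$, which gives (b).

In $M_k$, the factor of an unsettled node is $1$, and that of a settled node is at least $1/(1+q_k)$. By \eqref{eq:wrong}, the factor is at least $2/(1+q_k)$ if $v_i^k=-$. So the number of such nodes is at most $(q_kR+10\ln n)/\ln2$. Since $q_k=2e^{-2h_k}$, this gives (c).
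\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
We have $\P[\tau<\infty]\le n^{-9}$, and the protocol is reliable.
\end{lemma}

\begin{proof}
We show that each $Z_i$ and each $G_i^k$, stopped at $\tau$, is a supermartingale. An input call multiplies $Z_i$ by $e^{-\eps\xi+\eps^2/2}$, which has mean at most $1$ by \eqref{eq:input}. The same estimate handles the second term of $G_i^k$. An early pooling call multiplies $Z_i$ by $e^{-[Y]-\gamma/2}$. By Lemma \ref{lem:inv}(a), this has mean at most $e^{\gamma/100-\gamma/2}(1+\gamma/100)\le1$.

Consider an early call in test $k$, with weight $g=g_k(a)\le h_{k-1}$. By Lemma \ref{lem:inv}(c) and \eqref{eq:sample},
\[
 \P[\zeta=-]\le e^{-h_{k-1}}\frac R{8n}+17\beta;
\]
for $k=1$ this is trivial. By convexity and Lemma \ref{lem:inv}(a),
\begin{align*}
 \E\big[e^{(-Y+g\1_{\zeta=-})/2}\big]
 &\le\frac12\Big(1+\frac\gamma{100}-\frac R{4n}\Big)+\frac12\Big(1+\frac R{8n}+17\beta e^g\Big)\\
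 &\le1+\frac\gamma{200}+9\beta e^g .
\end{align*}
So the first term of $G_i^k$ is a supermartingale too.

A call changes only the caller's factor in each product, and the caller is fixed before the partner is drawn. Hence $M_0,\dots,M_K$, stopped at $\tau$, are supermartingales. Ville's inequality gives $\P[\tau<\infty]\le(K+1)n^{-10}\le n^{-9}$.

By \eqref{eq:wrong} and Ville's inequality, $\P[\tau=\infty,\ v_i^{K+1}=-]\le2n^{-20}$ for each $i$. By \eqref{eq:input}, node $i$ times out with belief $-$ with probability at most $n^{-20}$. Every honest node terminates within $W$ rings, so a union bound finishes the proof.
\end{proof}

It remains to bound the cost. We treat the two phases in turn.

\begin{lemma}[Cost of accumulation]\label{lem:acc}
The expected number of early calls in the accumulation phase is $O(nm\ln(4h/\gamma))$.
\end{lemma}

\begin{proof}
We first show that for every node and every $0<\theta\le1/(4h)$,
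\begin{equation}\label{eq:point}
 e^{-\theta y_i}\le1-\frac{\theta x_i}8+\frac{3\theta}4\,(e^{-y_i}-1).
\end{equation}
Drop the index, and let $\psi(y)=e^{-y}-1+y$. The right side minus the left side equals
\[
 \frac{3\theta}4\psi(y)-\psi(\theta y)-\frac\theta8(x-2y).
\]
The elementary bound $\psi(y)\ge y^2/(2+|y|)\ge y^2/(2h)$ gives $\psi(\theta y)\le\theta^2y^2\le\theta\psi(y)/2$. Also $x-2y\le0$ unless $y=h$, and in that case $x-2y\le h\le2\psi(h)$. This proves \eqref{eq:point}.

Let $X=\sum_ix_i$ and $U=n\gamma-\sum_i\ln Z_i$. Initially $U=n\gamma$, and always $U\le n\gamma+X\le4hn$. Before $\tau$, Lemma \ref{lem:inv}(b) gives $U\ge n\gamma/2\ge e^{4h}/2$.

Consider an early call in the accumulation phase. It changes $U$ by some $D$ with $|D|\le2h$. Put $\theta=2/U\le1/(4h)$. Since $\ln(1+t)\ge(1-e^{-2t})/2$ for $|t|\le1/2$, the expected change in $\ln U$ is at least $\frac12(1-\E[e^{-\theta D}])$.

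For an input call $\E[e^{-D}]\le1$, so this is nonnegative by Jensen's inequality. For a pooling call $D=[Y]+\gamma/2$. Average \eqref{eq:point} over the nodes, and use Lemma \ref{lem:inv}(a) and \eqref{eq:sample}:
\[
 \E[e^{-\theta Y}]\le1-\frac{\theta X}{8n}+\frac{\theta\gamma}{200}+6\beta\theta h\le1-\theta\Big(\frac X{8n}-\frac\gamma{100}\Big).
\]
The rounding error is at most $\gamma/100$. Therefore
\[
 \E[e^{-\theta D}]\le\exp\Big(-\theta\,\frac{X+n\gamma}{8n}\Big)\le\exp\Big(-\frac{\theta U}{8n}\Big)=e^{-1/(4n)} .
\]
So each early pooling call raises $\ln U$ by at least $1/(10n)$ in expectation, whichever node makes it. Calls in the testing phase do not change $U$. By optional stopping, the expected number of early pooling calls is at most $10n\ln(4h/\gamma)$. There are at most $m$ input calls per pooling call, plus $mn$ more.
\end{proof}

Put $\rho_0=100\gamma/h$ and $\ell_0=\ln(\rho_0/\beta)$. By \eqref{eq:par} and the definition of $h$,
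\[
 1000\beta\le\rho_0\le1/10,\qquad 3h\le\ell_0\le5h .
\]

\begin{lemma}[Cost of a test]\label{lem:testcost}
Let $\rho=j/n\ge\rho_0$. The $j$th node to begin test $k$ makes in expectation $O(u_k/(\rho g_*))$ early calls in that test, where $g_*=\min\{h_{k-1},\ln(\rho/\beta)\}$.
\end{lemma}

\begin{proof}
Fix $g\in[h,h_{k-1}]$, and let $V=\frac12(Y+g\1_{\zeta=+})$. We claim that every early call of this node in test $k$ satisfies
\begin{equation}\label{eq:live}
 \E[e^{-V/g}]\le1-\rho/5 .
\end{equation}
We use that $\gamma/g\le\rho/100$ and $\beta\le\rho/1000$.

If $k=1$, then $g=h$, $V=Y/2$, and at least $j$ nodes are settled. For $|y|\le h$ we have
\[
 e^{-y/(2h)}\le1+\frac{e^{-y}-1}{2h}-\frac14\1_{|y|=h}.
\]
For $|y|<h$ this is concavity of $z\mapsto z^{1/(2h)}$, and for $y=\pm h$ it is checked directly. By Lemma \ref{lem:inv}(a) and \eqref{eq:sample}, $\E[e^{-V/g}]\le1+\gamma/(400h)-\rho/4+4\beta$. This implies \eqref{eq:live}.

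If $k\ge2$, at least $j$ nodes have a verdict from test $k-1$. By Lemma \ref{lem:inv}(c), \eqref{eq:sample} and $e^{-h_{k-1}}\le1/g$,
\[
 \P[\zeta=+]\ge\rho-\frac R{8gn}-17\beta .
\]
By concavity, $\E[e^{-Y/g}]\le1+(\E[e^{-Y}]-1)/g$. So Lemma \ref{lem:inv}(a) gives
\begin{align*}
 \E[e^{-V/g}]&\le\frac12\E[e^{-Y/g}]+\frac12\E[e^{-\1_{\zeta=+}}]\\
 &\le1+\frac\gamma{200g}-\frac R{8gn}-\frac14\Big(\rho-\frac R{8gn}-17\beta\Big),
\end{align*}
which again implies \eqref{eq:live}.

Fix $w\ge1$ and take $g=g_k(w)$. Since $g_k$ is non-increasing, after $w$ calls the score $S^+$ is at least the sum of the corresponding values of $V$. If the test continues, this sum is less than $2u_k+\gamma w$. By \eqref{eq:live} and Markov's inequality, the node makes more than $w$ early calls with probability at most
\[
 \exp\Big(\frac{2u_k+\gamma w}{g_k(w)}-\frac{\rho w}5\Big)\le\exp\Big(\frac{2u_k}{g_k(w)}-\frac{\rho w}6\Big).
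\]
Suppose that $w\ge72u_k/(\rho g_*)$. We check that $2u_k/g_k(w)\le\rho w/12$. This is clear if $w>24u_k/\rho$. Otherwise $u_k/(\beta w)\ge\rho/(24\beta)$. As $\ln(\rho/\beta)\ge3h$, this gives $g_k(w)\ge g_*/3$, and the inequality follows again. So for these $w$ the probability is at most $e^{-\rho w/12}$. Summing over $w$, the expected number of calls is $O(u_k/(\rho g_*)+1/\rho)$. Finally, $u_k\ge g_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemmas \ref{lem:memory} and \ref{lem:correct} and the timeout, only the cost remains. Calls that are not early contribute at most $nW\cdot n^{-9}\le1$ to $\E[N]$. Let
\[
 J=\int_{\rho_0}^1\frac{d\rho}{\rho\ln(\rho/\beta)}=\ln\frac L{\ell_0}.
\]
The first $\lfloor\rho_0n\rfloor+1$ nodes to begin test $k$ make at most $2u_k/\eps^2$ calls each in it. That is $O(nu_km/h)$ calls in total. For the later nodes we use Lemma \ref{lem:testcost}, and compare the sum with an integral. If $k\le K$, then $u_k/g_*\le u_k/\ln(\rho/\beta)+4$. If $k=K+1$, then $g_*=\ln(\rho/\beta)$, because $h_K\ge L$.

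Sum over $k$, add the bound of Lemma \ref{lem:acc}, and note that $\ln(4h/\gamma)=O(\ln(1/\rho_0))$. We obtain
\begin{equation}\label{eq:total}
 \E[N]\le C\,n\ln n\,\Big(\frac mh+J\Big)+C\,n\,(m+K)\ln\frac1{\rho_0}.
\end{equation}
We compare these quantities with $I$ by looking at three ranges of $\rho$.
\begin{itemize}
\item For $\rho\ge\rho_0$ we have $\rho\ln(\rho/\beta)\ge300\gamma\ge\eps^2$. So $J\le2I$.
\item For $\rho\le\rho_0$ the denominator in $I$ is at most $501\gamma$. So $1/h\le6I$.
\item The range $\rho\le\beta$ contributes $\beta/\eps^2$ to $I$. So $m\le1+AI$.
\end{itemize}
Thus $m/h+J=O(I)$, which handles the first term of \eqref{eq:total}. For the second term, $K\le1+\log_2(5L/\ell_0)=O(1+J)$, so $m+K=O(1+I)$. Also
\[
 \ln\frac1{\rho_0}=L-\ell_0\le L\min\{1,J\}\le2\ln n\cdot\min\{1,I\}.
\]
Since $(1+I)\min\{1,I\}\le2I$, the second term is $O(n\ln n\cdot I)$ as well.
\end{proof}

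\end{document}
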